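\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Weighted-Norm Proof of the $\mathcal{L}$-Lipschitz Guarantee for Gershgorin ResNets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Residual networks (ResNets) with a prescribed Lipschitz bound are a basic tool in certified robustness. Juston, Norris, Nottage and Soylemezoglu gave closed-form constraints under which a residual block with any number of inner layers satisfies a Linear Matrix Inequality (LMI) and is $\Lip$-Lipschitz. They derived the constraints by locating the Gershgorin discs of the full matrix. This paper gives a shorter proof that treats one layer at a time. The denominators in the constraints are read as the weights of a Euclidean norm on each layer, and every layer is shown to be non-expansive from one norm to the next. The same layer inequality telescopes to give the LMI. Only $2|st|\le s^2+t^2$ and the Cauchy--Schwarz inequality are used. Two hypotheses of the original derivation are dropped, and the guarantee extends to all element-wise activations with the same Lipschitz constants.
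\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} bound on the Lipschitz constant of a neural network limits how far a perturbation of the input can move the output, and so turns a classification margin into a robustness certificate \cite{Tsuzuku2018}. The most elementary bound multiplies the norms of the layers \cite{Szegedy2014}. Sharper bounds describe the activations by quadratic constraints and collect these in a Linear Matrix Inequality (LMI) \cite{Fazlyab2019}. Closed-form solutions of such LMIs have been obtained from the Gershgorin circle theorem, both for residual blocks with one inner layer \cite{Araujo2023} and for feedforward networks \cite{Syed2025}.

Juston et al.\ \cite{Juston2025} treated residual blocks of arbitrary inner depth, where the skip connection adds corner blocks to a block tridiagonal LMI. They computed three families of Gershgorin discs and found constraints that place all of them in the left half-plane. Later work handles the residual LMI by block $LDL^\top$ factorization \cite{Juston2025LDLT} or by successive Schur complements \cite{Xu2026}. Those methods aim at different, less conservative certificates, and they carry the corner block through a recursion of matrix inverses. For the constraints of \cite{Juston2025}, the original derivation appears to be the only proof in the literature.

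The tools used below are known. Chaining quadratic functions through the layers is the dissipativity argument of Willems \cite{Willems1972}. It was applied to Lipschitz estimation by Pauli, Gramlich and Allg\"ower \cite{Pauli2024}, who find the functions by semidefinite programming; theirs is the closest earlier method. Layer-wise weighted $\ell_1$-norms appear in \cite{Badings2024}. Splitting cross terms by $2|st|\le s^2+t^2$ is the classical device behind Schur's test \cite{Schur1911} and the semidefiniteness of diagonally dominant matrices, and it also underlies Almost-Orthogonal Layers \cite{Prach2022}.

\subsection{Contributions}

This paper observes that the constraints of \cite{Juston2025} already contain a suitable chain of norms. The weight of a neuron is its multiplier times the denominator in the lower bound on that multiplier. With these weights the skip connection is removed in one line, and one inequality per layer gives both the LMI and the Lipschitz bound (Theorem~\ref{thm:main}). No eigenvalues are involved, and no result from the works above is assumed.

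The statement obtained is slightly stronger than the original. It needs neither the sign condition $L_1m_1\le0$ on the first activation nor the element-wise bound on the later weight matrices. Its Lipschitz conclusion also depends on each activation only through a bound on its absolute slope.

\section{LMI Formulation}

The residual block is the map $f:\R^{d_0}\to\R^{d_0}$ given by
\begin{equation}
\begin{aligned}
f(x)&=Ax+Bw_n, \qquad w_0=x,\\
w_l&=\sigma_l(C_lw_{l-1}+\beta_l),\qquad 1\le l\le n.
\end{aligned}
\end{equation}
Here $C_l=(c_{l,ji})\in\R^{d_l\times d_{l-1}}$, $\beta_l\in\R^{d_l}$ and $d_n=d_0$. As in \cite{Juston2025}, the matrices $A=\diag(a_i)$ and $B=\diag(b_i)$ are diagonal. The activation $\sigma_l$ acts element-wise, with all difference quotients in $[m_l,L_l]$. The norm $\|\cdot\|$ is Euclidean, and $\Lip>0$ is the target bound.

Each layer has a multiplier $\Lambda_l=\diag(\lambda_{l,j})$ with positive diagonal entries. Write
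\begin{align*}
S_l&=L_l+m_l, & P_l&=L_lm_l,\\
Q_l&=C_l^\top\Lambda_lC_l, & r_{l,j}&=\textstyle\sum_i|c_{l,ji}|.
\end{align*}
For $u\in\R^{d_{l-1}}$ and $v\in\R^{d_l}$, the quadratic form of layer $l$ is
\begin{align}
q_l(u,v)&=2(v-m_lC_lu)^\top\Lambda_l(L_lC_lu-v)\label{eq:factored}\\
&=2S_lv^\top\Lambda_lC_lu-2P_lu^\top Q_lu-2v^\top\Lambda_lv.\label{eq:expanded}
\end{align}
The LMI is $M\preceq0$, where the symmetric matrix $M$ is defined on vectors $z=(z_0,\dots,z_n)$, $z_l\in\R^{d_l}$, by
\begin{equation}\label{eq:M}
\begin{split}
z^\top Mz={}&\|Az_0+Bz_n\|^2-\Lip^2\|z_0\|^2\\
&+\sum_{l=1}^nq_l(z_{l-1},z_l).
\end{split}
\end{equation}
This is the sum that defines the matrix in \cite[Sec.~II]{Juston2025}. The proof does not require its expansion into blocks.

\section{Layer-wise LMI Solution}

The constraints of \cite{Juston2025} are labeled (C1)--(C4), and each is stated where it is first needed. The row constraint
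\begin{equation}
|S_l|\,r_{l,j}<2\qquad\text{for all }l,j\tag{C1}
\end{equation}
is assumed throughout. Define the weights
\begin{align*}
h_{0,i}&=\Lip^2-a_i^2-|a_ib_i|,\\
h_{l,j}&=\lambda_{l,j}\,(2-|S_l|\,r_{l,j})>0,\qquad 1\le l\le n,
\end{align*}
and the weighted sums of squares
\[
V_l(u)=\sum_ih_{l,i}\,u_i^2,\qquad 0\le l\le n.
\]
The inequality to be proved for each layer is
\begin{equation}\label{eq:layer}
q_l(u,v)+V_l(v)\le V_{l-1}(u)\qquad\text{for all }u,v.
\end{equation}

\subsection{Last block}

The constraint on the last multiplier separates the skip connection from the inner layers.

\begin{lemma}\label{lem:last}
Suppose that, for all $i$,
\begin{equation}
h_{n,i}\ge b_i^2+|a_ib_i|.\tag{C2}
\end{equation}
Then, for all $u,v\in\R^{d_0}$,
\begin{equation}\label{eq:skip}
\|Au+Bv\|^2-\Lip^2\|u\|^2\le V_n(v)-V_0(u).
\end{equation}
\end{lemma}

\begin{proof}
Since $2|u_iv_i|\le u_i^2+v_i^2$,
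\begin{align*}
(a_iu_i+b_iv_i)^2&\le(a_i^2+|a_ib_i|)u_i^2+(b_i^2+|a_ib_i|)v_i^2\\
&\le(\Lip^2-h_{0,i})u_i^2+h_{n,i}v_i^2.
\end{align*}
Summing over $i$ gives \eqref{eq:skip}.
\end{proof}

\subsection{Middle blocks}

The weights are chosen so that $v$ can be eliminated from \eqref{eq:layer}. For any $1\le l\le n$, put $N_l(u)=\sum_{j,i}\lambda_{l,j}|c_{l,ji}|u_i^2$. The bound $2|u_iv_j|\le u_i^2+v_j^2$ gives
\[
2S_lv^\top\Lambda_lC_lu\le|S_l|N_l(u)+|S_l|\sum_j\lambda_{l,j}r_{l,j}v_j^2 .
\]
The last term equals $2v^\top\Lambda_lv-V_l(v)$. Hence, by \eqref{eq:expanded},
\begin{equation}\label{eq:core}
q_l(u,v)+V_l(v)\le|S_l|N_l(u)-2P_lu^\top Q_lu .
\end{equation}

\begin{lemma}\label{lem:middle}
Let $2\le l\le n$, and suppose that, for all $i$,
\begin{equation}
h_{l-1,i}\ge G_{l,i},\tag{C3}
\end{equation}
where
\[
G_{l,i}=|S_l|\sum_j\lambda_{l,j}|c_{l,ji}|-2P_lQ_{l,ii}+2|P_l|\sum_{k\ne i}|Q_{l,ik}|.
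\]
Then \eqref{eq:layer} holds for layer $l$.
\end{lemma}

\begin{proof}
On the right of \eqref{eq:core}, bound each term $-2P_lQ_{l,ik}u_iu_k$ with $i\ne k$ by $|P_l||Q_{l,ik}|(u_i^2+u_k^2)$. As $Q_l$ is symmetric, the result is $\sum_iG_{l,i}u_i^2\le V_{l-1}(u)$.
\end{proof}

\subsection{First layer}

The constraint on $C_1$ gives each of the $d_1$ neurons an equal share of $V_0$. Its denominator presupposes $(m_1,L_1)\ne(0,0)$.

\begin{lemma}\label{lem:first}
Suppose that, for all $i,j$,
\begin{equation}
h_{0,i}\ge0,\qquad
|c_{1,ji}|\le\frac{h_{0,i}\,|S_1|}{d_1\lambda_{1,j}(S_1^2+4|P_1|)}.\tag{C4}
\end{equation}
Then \eqref{eq:layer} holds for $l=1$.
\end{lemma}

\begin{proof}
If $S_1=0$, then $C_1=0$ and the right side of \eqref{eq:core} is $0\le V_0(u)$. Let $S_1\ne0$. By Cauchy--Schwarz, $(C_1u)_j^2\le r_{1,j}\sum_i|c_{1,ji}|u_i^2$, so (C1) gives
\[
0\le u^\top Q_1u=\sum_j\lambda_{1,j}(C_1u)_j^2\le\frac{2}{|S_1|}N_1(u).
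\]
The right side of \eqref{eq:core} is therefore at most
\[
\frac{S_1^2+4|P_1|}{|S_1|}\,N_1(u)\le\sum_{j=1}^{d_1}\sum_i\frac{h_{0,i}}{d_1}\,u_i^2=V_0(u).\qedhere
\]
\end{proof}

\subsection{Complete residual block}

Table~\ref{tab:constraints} matches the four constraints with their sources. Dividing (C2) and (C3) by the positive factor $2-|S|r$ in the weight on the left gives the lower bounds on the multipliers as they are written there. The ranges $0<|a_i|<\Lip$ and $|b_i|<(\Lip^2-a_i^2)/|a_i|$ required in \cite{Juston2025} imply $h_{0,i}>0$.

\begin{table}[t]
\centering
\caption{The Constraints and Their Roles}
\label{tab:constraints}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Label & Restricts & Source in \cite{Juston2025} & Yields\\ \hline
(C1) & rows of $C_l$ & Thms.\ III.1, III.2 & $h_{l,j}>0$, $l\ge1$\\ \hline
(C2) & $\Lambda_n$ & Thm.\ III.1 & \eqref{eq:skip}\\ \hline
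(C3) & $\Lambda_1,\dots,\Lambda_{n-1}$ & Thm.\ III.2 & \eqref{eq:layer}, $l\ge2$\\ \hline
(C4) & $C_1,A,B$ & Thm.\ III.3 & \eqref{eq:layer}, $l=1$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Let $n\ge1$ and assume \textup{(C1)--(C4)}. Then $M\preceq0$, and $f$ is $\Lip$-Lipschitz. Moreover, $f$ remains $\Lip$-Lipschitz if each $\sigma_l$ is replaced by any element-wise $K_l$-Lipschitz map, where $K_l=\max(|m_l|,|L_l|)$.
\end{theorem}

\begin{proof}
Inserting \eqref{eq:skip} and \eqref{eq:layer} into \eqref{eq:M} gives
\begin{align*}
z^\top Mz\le{}&V_n(z_n)-V_0(z_0)\\
&+\sum_{l=1}^n\bigl(V_{l-1}(z_{l-1})-V_l(z_l)\bigr)=0 .
\end{align*}

Now let each $\sigma_l$ be element-wise and $K_l$-Lipschitz, as the original activations are. Choose $\kappa_l\in\{m_l,L_l\}$ with $|\kappa_l|=K_l$. By \eqref{eq:factored}, $q_l(u,\kappa_lC_lu)=0$. Let $\Delta w_l$ be the difference of the values of $w_l$ at two inputs. Each coordinate of $\Delta w_l$ is at most the corresponding coordinate of $\kappa_lC_l\Delta w_{l-1}$ in absolute value. The weights of $V_l$ are positive, so \eqref{eq:layer} gives
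\begin{equation}\label{eq:chain}
V_l(\Delta w_l)\le V_l(\kappa_lC_l\Delta w_{l-1})\le V_{l-1}(\Delta w_{l-1}).
\end{equation}
Thus $V_n(\Delta w_n)\le V_0(\Delta w_0)$, and \eqref{eq:skip} yields $\|A\Delta w_0+B\Delta w_n\|\le\Lip\|\Delta w_0\|$.
\end{proof}

\section{Discussion}

The proof is complete. This section recovers the auxiliary statements that accompany the result in \cite{Juston2025} and draws one consequence. None of it is used above.

\subsection{Element-wise constraint}

For $l\ge2$, the original constraints also include
\[
|c_{l,ji}|\le\frac{S_l^2+4|P_l|}{2(|P_l|+P_l)|S_l|},
\]
which is void for $P_l\le0$. It is introduced in \cite{Juston2025} to keep $G_{l,i}$ nonnegative, and is later found to be redundant by maximizing a rational function. Both points follow from $S_l^2-4P_l=(L_l-m_l)^2\ge0$. For $P_l>0$, the displayed bound is at least $2/|S_l|$, so (C1) implies it, and also $2P_l|c_{l,ji}|\le4P_l/|S_l|\le|S_l|$. Hence, for either sign of $P_l$,
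\[
G_{l,i}\ge\sum_j\lambda_{l,j}|c_{l,ji}|\bigl(|S_l|-2P_l|c_{l,ji}|\bigr)\ge0 .
\]

\subsection{Backward parameterization}

For $n\ge2$, the parameters can be selected in the order used in \cite{Juston2025}. Fix $A,B$ with all $h_{0,i}\ge0$, and $C_2,\dots,C_n$ satisfying (C1). Choose $\Lambda_n,\dots,\Lambda_2$ in turn from (C2) and (C3), and then positive $\lambda_{1,j}\ge G_{2,j}$. Finally choose $C_1$ subject to (C4) and $|S_1|r_{1,j}\le1$. Then $h_{1,j}\ge\lambda_{1,j}\ge G_{2,j}$, which is the remaining case of (C3), and Theorem~\ref{thm:main} applies.

\subsection{Location of the discs}

Let $n\ge2$. Define $G_{1,i}$ by the formula in Lemma~\ref{lem:middle}, and set $G_{n+1,i}=b_i^2+|a_ib_i|$. Reading the entries of $M$ from \eqref{eq:M}, the Gershgorin disc of row $i$ in block $l$ has rightmost point $G_{l+1,i}-h_{l,i}$, for $0\le l\le n$. Thus (C2) and (C3) hold exactly when the discs of blocks $1,\dots,n$ lie in the closed left half-plane. They force the row bound in (C1) wherever $G_{l+1,i}>0$. The discs of block $0$ lie there too, because $\sum_k|Q_{1,ik}|\le\sum_j\lambda_{1,j}|c_{1,ji}|r_{1,j}$, together with (C1) and (C4), gives
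\[
G_{1,i}\le\sum_j\lambda_{1,j}|c_{1,ji}|\bigl(|S_1|+2|P_1|r_{1,j}\bigr)\le h_{0,i}.
\]

The constraints are phrased in \cite{Juston2025} as requirements, but for the LMI itself they are only sufficient. For example, take two scalar ReLU layers with $A=B=C_2=\Lambda_1=\Lambda_2=1$, $C_1=3$ and $\Lip=5$. Then (C1) fails, although
\[
-z^\top Mz=(z_2-z_1-z_0)^2+(z_1-4z_0)^2+7z_0^2 .
\]

\subsection{Conservatism}

By \eqref{eq:chain}, every block admitted by the constraints is already certified by the layer-by-layer norm bound, once the neurons are rescaled. In particular, the constraints cannot use cancellation between the skip connection and the inner layers. The map $x-2\,\mathrm{ReLU}(x)=-|x|$ is $1$-Lipschitz, but replacing $\mathrm{ReLU}$ by $-\mathrm{ReLU}$ raises its constant to $3$. By Theorem~\ref{thm:main}, this block cannot meet the constraints for any $\Lip<3$. This is consistent with the loss of expressiveness observed experimentally in \cite{Juston2025}, though no claim about training is made here.

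\section{Conclusion}

The closed-form constraints of \cite{Juston2025} were shown to make each inner layer non-expansive between explicit weighted norms. One inequality for the skip connection and one for each layer gave both the LMI and the $\Lip$-Lipschitz bound, at every depth and width and under fewer hypotheses. The argument also shows that a less conservative construction can gain from the sign information that these constraints discard.

\end{document}
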